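# The Duality Gap of Stochastic Unit Commitment with Several Pump-Storage Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takriti, Birge, and Long proved that relaxing the bundle constraints of a thermal unit commitment problem leaves a duality gap of at most $KC$, where $K$ counts the branching times and $C$ depends only on the generators. We determine how far this extends to systems with $m$ pump-storage plants. Assume constant efficiencies, finite pumping and release rates, and purchases at a fixed price. Over $T$ periods, the gap is then $O((K+1)^{1/m}T^{1-1/m})$, uniformly in the demands and reservoir sizes. For one plant the horizon drops out. For every $m\ge2$, a fixed set of generators attains this order when $T/K$ is large, with reservoirs that grow with $T/K$.

## 1 Unit Commitment with Pump-Storage Plants

A schedule prepared under uncertain demand passes two kinds of information from one stage to the next: the states of the thermal units and the water in storage. The state of a unit can be changed at a bounded cost, while a large reservoir carries the effect of a decision for a long time. This paper measures what that difference costs when the problem is decomposed by scenarios.

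There are $n$ thermal units and $T$ periods. Unit $i$ has state $u^i_t\in\{0,1\}$ and output $x^i_t\in[g_iu^i_t,G_iu^i_t]$. Its running cost $f_i\ge0$ is convex quadratic, its start-up cost is $S_i\ge0$, and its minimum on and off times are $L_i$ and $l_i$. Initially it is free to be on or off. Any amount $p_t\ge0$ can be purchased at a unit price $\Lambda$.

There are also $m\ge1$ pump-storage plants, with water levels $h_t=(h^1_t,\dots,h^m_t)$ measured in units of energy. Changing level $j$ by $v$ adds $H_j(v)$ to the load, where $H_j(v)=v$ for $v\le0$ and $H_j(v)=v/\eta_j$ for $v\ge0$. Here $\eta_j\in(0,1]$ is the efficiency. Write $H(v)=\sum_jH_j(v_j)$ and $\Delta h_t=h_t-h_{t-1}$. For demands $d_t\ge0$, the problem is

$$
\begin{aligned}
\min\ &\sum_t\Big(\Lambda p_t+\sum_i\big[u^i_tf_i(x^i_t)+S_i(u^i_t-u^i_{t-1})^+\big]\Big)\\
\text{subject to }\ &\sum_ix^i_t+p_t\ge d_t+H(\Delta h_t),\qquad 0\le h^j_t\le\bar h_j,\qquad|\Delta h^j_t|\le r_j,
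\end{aligned}\tag{1}
$$

and to the constraints of the units. The levels $h_0$ and $h_T$ are given, and $h_T$ is reachable from $h_0$. We scale energy so that $r_j\le1$. The *equipment* consists of the thermal data, $\Lambda$, $m$, the $\eta_j$, and the $r_j$. Constants in $O(\cdot)$ depend on the equipment only, and in particular not on the reservoir sizes $\bar h_j$.

Bertsekas, Lauer, Sandell, and Posbergh [1] relax the demand constraints of the deterministic thermal problem and bound the gap independently of the number of units. Takriti, Birge, and Long [10] introduce demand scenarios and relax the constraints that link them. Their Proposition 10.1 bounds the resulting gap by $KC$. The proof puts all units in a common state at each branching time, at a bounded cost. Their computations include a pump-storage plant, but the proposition covers thermal units only.

Sen, Higle, and Birge [7] show that gaps of this kind need not vanish as scenarios are added. Dentcheva and Römisch [3] compare the gaps of scenario, nodal, and geographical decomposition. Cifuentes, Dey, and Xu [2] close the gap by also relaxing products of binary linking variables. Dey, Molinaro, and Xu [4] analyze random two-stage packing programs. In optimal control, Sager, Bock, and Diehl [6] approximate relaxed controls by switching ones, with a state error proportional to the grid size. We know of no earlier estimate of the gap in terms of the number of reservoirs.

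In this paper, we show that the worst gap of model (1) has order $K^{1/m}T^{1-1/m}$ when $m\ge2$, $K\ge1$, and $T/K$ is large. We also show that the gap is $O(K+1)$ when $m=1$. The form of the bound in [10] therefore survives one plant of any size, and fails for two. Section 4 proves the upper bound, and Section 5 constructs the matching example.

## 2 Relaxing the Bundle Constraints

Each scenario $s$ has a probability $P_s$ and its own copy of (1). Scenarios whose demands agree through period $t$ form a *bundle*, and must share $u_t$ and $h_t$. Let $K$ be the number of periods in which some bundle splits. Let $z^*$ be the least expected cost.

Attach multipliers to the bundle constraints on $u$ and $h$, and let $z_D$ be the best Lagrangian bound. Purchases may be bounded by the largest possible load, which makes the feasible set of each scenario compact. The minimax theorem then gives the standard description of the dual (see [3]):

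$$z_D=\min\sum_sP_s\,\mathbb E[\text{cost of }\Xi^s].\tag{2}$$

Here $\Xi^s$ is a finitely supported random feasible schedule for scenario $s$, and $\mathbb Eu_t$ and $\mathbb Eh_t$ must agree within each bundle at time $t$. The *duality gap* is $z^*-z_D$.

## 3 Water Value Function

Let $I$ be an interval of periods with known demands. A *path* lists the water levels at the start of $I$ and after each of its periods. For any path $h$, feasible or not, let $\Phi_I(h)$ be the least thermal and purchase cost of meeting the resulting load. In this definition, minimum times are waived for on and off runs that touch an end of $I$, and no start-up is charged in the first period. With $\Lambda'=\Lambda/\min_j\eta_j$, purchases give

$$|\Phi_I(h)-\Phi_I(h')|\le\Lambda'\|\Delta h-\Delta h'\|_1.\tag{3}$$

We can make any thermal schedule on $I$ *self-contained*. Turn unit $i$ off for the first $l_i$ periods, cancel its first and last remaining runs if they are shorter than $L_i$, and purchase the lost output. This costs at most
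$$C=\sum_i\big[S_i+(l_i+2L_i)\Lambda G_i\big].$$
Self-contained schedules can be joined freely. Hence, for a partition of $I$ into intervals $I_p$,

$$\sum_p\Phi_{I_p}(h)\le\Phi_I(h)\le\sum_p\big(\Phi_{I_p}(h)+C\big).\tag{4}$$

Let $J$ be a set of plants, and let $z=(a,b)$ be a pair of level vectors. Define $V^J_I(z)$ as the least value of $\Phi_I$ over paths from $a$ to $b$ that obey all rate limits and the level bounds of the plants in $J$. Its domain is convex and is a product over the plants. For $j\notin J$, it depends on $a_j$ and $b_j$ only through $b_j-a_j$. We drop the indices when they are clear.

**Lemma 3.1** *Let $z$ be in the domain of $V$. Suppose that a path $h$ with endpoints $z$ obeys the level bounds in $J$, and exceeds the rate limits by a total of $E$. Then $V(z)\le\Phi(h)+2\Lambda'E$. Moreover, $V$ is $3\Lambda'$-Lipschitz on its domain in the $\ell_1$ norm.*

**Proof** Let $h'$ be a feasible path with the same endpoints, and consider one plant at a time. The sequence $h-h'$ vanishes at both ends. Slicing it into level sets writes it as a positive combination of signed indicators of intervals. Each indicator has the sign of $h-h'$ on its interval. It has two nonzero increments, and each has the sign of $\Delta(h-h')$ in that period.

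For each period with a rate violation, reduce the weights of the indicators that jump there until the violation disappears. The total weight removed is at most $E$. The new path lies between $h'$ and $h$, and so do its increments. It is therefore feasible, and (3) gives the first claim.

For the second claim, move the two endpoints of an optimal path, and apply (3) and the first claim. ∎

**Lemma 3.2** *Suppose that $V(\frac{z+z'}2)\le\frac12(V(z)+V(z'))+\mu$ throughout the domain. Then $V(\mathbb Ez)\le\mathbb EV(z)+(4m+2)\mu$ for every finitely supported random $z$ in the domain.*

**Proof** We use the classical argument for approximately convex functions [5]. On a line segment, let $\mu^*$ be the largest excess of $V$ over its chord. Every point of the segment is the midpoint of an endpoint and another point. Thus $\mu^*\le\mu^*/2+\mu$, and $\mu^*\le2\mu$.

By Carathéodory's theorem applied to $(z,V(z))$, we may assume that $z$ takes at most $2m+2$ values. Apply the two-point estimate $2m+1$ times. ∎

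We use two measures of nonconvexity. Each is the least nonnegative number that works for all $|J|\le k$, all intervals of at most $\tau$ periods, and all demands and reservoir sizes.

- $N_k(\tau)$ bounds $V(\mathbb Ez)-\mathbb EV(z)$.
- $B_k(\tau)$ has the following property. For all $z,z'$ in the domain, with midpoint $\bar z$, there is a vector $\xi$ that changes only the final levels of plants outside $J$ and satisfies
$$V(\bar z+\xi)+V(\bar z-\xi)\le V(z)+V(z')+2B_k(\tau).$$

By (3), $B_k(\tau)\le N_k(\tau)\le2m\Lambda'\tau$.

## 4 Duality Gap Estimation

**Proposition 4.1** *For model (1) and every scenario tree,*
$$z^*-z_D=O\big((K+1)^{1/m}\,T^{1-1/m}\big).$$

The proof estimates the nonconvexity of $V$ by induction on $|J|$. Throughout, $A$ and $A'$ are optimal paths for $z$ and $z'$, interpolated linearly on $[0,\tau]$. Put $\bar A=(A+A')/2$ and $D=(A-A')/2$. Each coordinate $D_j$ has slope at most one in absolute value.

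### 4.1 One Bounded Reservoir

A *splitting* consists of a piecewise constant sign $\sigma(t)$ and functions $Y_j$, $j\in J$, such that

- $Y_j'=\sigma D_j'$, apart from finitely many jumps;
- $|Y_j|\le|D_j|$ at all times;
- $Y_j(0)=Y_j(\tau)=0$.

Its *size* is the number of sign changes of $\sigma$ plus the total magnitude of the jumps.

**Lemma 4.2** *A splitting of size $Z$ yields a vector $\xi$, of the kind allowed in the definition of $B_k$, with*
$$V(\bar z+\xi)+V(\bar z-\xi)\le V(z)+V(z')+O(1+Z).$$

**Proof** Put $\tilde Y(t)=\int_0^t\sigma\,dD$ for all plants. The paths $\bar A\pm\tilde Y$ obey the rate limits. In a period without a sign change, their increments are those of $A$ and $A'$, in some order. Cut the interval around the sign changes. By (3) and (4), the two costs sum to at most $V(z)+V(z')+O(1+Z)$.

Now replace $\tilde Y_j$ by $Y_j$ for $j\in J$. The paths then obey the level bounds in $J$, and their endpoints are points $\bar z\pm\xi$ of the domain. Their increments have changed by $O(Z)$ in total. Apply (3) and Lemma 3.1. ∎

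**Lemma 4.3** *Let $D$ be scalar on $[t_0,t_1]$, and let $|\theta|\le1$. There is a random sign $\sigma$, with at most five changes and $\mathbb E\sigma(t)=\theta$, such that $Y(t)=\theta D(t_0)+\int_{t_0}^t\sigma\,dD$ always satisfies $|Y|\le|D|$ and $Y(t_1)=\theta D(t_1)$.*

**Proof** Let $|D|$ attain its minimum $\mu$ at $t^*$. We may assume $D(t_0)\ge0$. Close the interval $[\mu,D(t_0)]$ into a circle, and choose a uniformly random arc covering the fraction $(1+\theta)/2$. Let $\chi=1$ on the arc and $\chi=-1$ elsewhere. If the interval is a point, let $\chi$ be a random sign with mean $\theta$.

For $t\le t^*$, put $\nu(t)=\min_{[t_0,t]}|D|$ and $\sigma(t)=\chi(\nu(t))$. This sign changes at most twice, and
$$Y(t)=\theta\mu+\int_\mu^{\nu(t)}\chi+\sigma(t)\big(D(t)-\nu(t)\big).$$
Indeed, the two sides agree at $t_0$, are continuous, and have the same derivative.

Until $D$ vanishes, the formula gives $|Y|\le\mu+(\nu-\mu)+(D-\nu)=D$. Afterwards it gives $Y=\sigma D$. In both cases $Y(t^*)=\theta D(t^*)$. Use the same construction backwards from $t_1$ to $t^*$. ∎

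Taking $\theta=0$ gives a splitting of size at most five. Hence $B_1(\tau)=O(1)$.

### 4.2 Two Bounded Reservoirs

We need the following theorem of Stromquist and Woodall [9]. Given three nonatomic probability measures on an interval and $\alpha\in[0,1]$, some union of at most three intervals has measure $\alpha$ under all three. Apply it with densities proportional to $1$, $2+D_1'$, and $2+D_2'$. It follows that, on any interval and for any $|\theta|\le1$, some sign with at most six changes satisfies

$$\int\sigma\,dD_j=\theta\int dD_j,\qquad j=1,2.\tag{5}$$

**Lemma 4.4** $B_2(\tau)=O(\sqrt\tau)$.

**Proof** Let $J=\{1,2\}$, and use the maximum norm on these two coordinates. Put $w=\sqrt\tau$, $\ell=w/100$, and $\rho=\max\{w,\min_t\|D(t)\|\}$. Let $t_1$ be the first time at which $\|D\|\le\rho$. We first construct $Y$ on $[0,t_1]$, without jumps, so that $Y(0)=0$ and $\|Y(t_1)\|\le w$. Assume $t_1>0$, so that $\|D\|\ge\rho$ on this interval, with equality at $t_1$.

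Divide the interval into epochs. At the start of an epoch, name the coordinates $i$ and $j$ so that $|D_i|\le|D_j|$. The epoch is complete when $|D_i|$ first reaches $2|D_j|$. Throughout the epoch, $|D_j|\ge\rho/2$. A complete epoch lasts at least $\rho/4$, since $|D_i|-|D_j|$ must increase by at least $\rho/2$.

We maintain the following condition at the start of each epoch:
$$Y=\theta D,\qquad|\theta|\le8\ell/\rho\le0.08.\tag{6}$$
It holds initially with $\theta=0$.

In a complete epoch, let $t^\circ$ be the last time at which $|D_i|=|D_j|$. From $t^\circ$ to the end of the epoch, both coordinates have magnitude at least $\rho/2$, so we may take them to be positive. In the order $(i,j)$, write $D=p(1,1)$ at $t^\circ$ and $D=q(2,1)$ at the end. Then $p\ge\rho$ and $q\ge\rho/2$. The number $\omega=2/p-1/q$ satisfies $|\omega|\le2/\rho$. We cut each of the two parts of the epoch into blocks of length at most $\ell$.

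1. *Before $t^\circ$.* Apply Lemma 4.3 to $D_i$ on each block. Then $|Y_i|\le|D_i|$, and $Y_i=\theta D_i$ at the block ends.

   Over a block, $\zeta=Y_j-\theta D_j$ changes by a random amount with mean zero and magnitude at most $2\ell$. We may choose an outcome for which the change is nonnegative, or one for which it is nonpositive. We can therefore keep $\zeta$, at the block ends, in whichever of $[0,4\ell]$ and $[-4\ell,0]$ we wish. Choose the one for which $\theta\omega\zeta\le0$. Inside the blocks, $|Y_j|\le0.08|D_j|+6\ell\le|D_j|$.

2. *After $t^\circ$.* Let $\zeta$ now denote its value at $t^\circ$, and put $\theta_1=\theta+2\zeta/p$. Then $|\theta_1|\le16\ell/\rho$, and $Y=\theta_1D-\zeta(2,1)$ at $t^\circ$.

   Apply (5) with $\theta_1$ on each block. The last identity then persists at the block ends, and $\|Y-\theta_1D\|\le10\ell$ throughout. This keeps both coordinates within their bounds. At the end of the epoch, $Y=(\theta+\omega\zeta)D$. Since $|\omega\zeta|\le8\ell/\rho$ and $\theta\omega\zeta\le0$, condition (6) is restored.

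In a final incomplete epoch, use the first rule only. The construction has $O(\tau/w)$ sign changes, and $\|Y(t_1)\|\le16\ell+10\ell\le w$.

If $\rho>w$, perform the same construction backwards from $\tau$ to $t_1$. Join the two parts by a jump of size $O(w)$.

If $\rho=w$, let $t_2$ be the last time at which $\|D\|\le w$, and construct backwards from $\tau$ to $t_2$. On $[t_1,t_2]$ take $\sigma=1$ and $Y=D$. This needs two jumps of size $O(w)$.

In both cases the splitting has size $O(\sqrt\tau)$, and Lemma 4.2 applies. ∎

### 4.3 Any Number of Reservoirs

**Lemma 4.5** *If $B_k(\tau)=O(\tau^a)$ with $a>0$, then $N_k(\tau)=O(\tau^a)$.*

**Proof** We use the vertex argument behind the Shapley–Folkman lemma [8]. Fix an integer $q\ge3$ with $(4m+2)(m+1)(2/q)^a\le1/2$. Intervals with fewer than $q$ periods contribute $O(1)$. Cut any other interval into $q$ pieces of at most $\lceil\tau/q\rceil\le2\tau/q$ periods.

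On piece $p$, apply the definition of $B_k$ to the endpoints of $A$ and $A'$. This gives points $\bar z_p\pm\xi_p$, with values $V_p^\pm$. Choose a vertex of the nonempty polytope
$$\Big\{\theta\in[-1,1]^q:\ \sum_p\theta_p\xi_p=0,\ \ \sum_p\theta_p(V_p^+-V_p^-)=0\Big\}.$$
There are at most $m+1$ nontrivial equations, so at most $m+1$ coordinates of the vertex differ from $\pm1$.

On piece $p$, take an optimal path for $\bar z_p+\theta_p\xi_p$. After translating the levels outside $J$, these paths join into one with endpoints $\bar z$. By (4), its cost is at most
$$\tfrac12\big(V(z)+V(z')\big)+qB_k(\tau)+qC+(m+1)N_k(\lceil\tau/q\rceil).$$
Lemma 3.2 now gives
$$N_k(\tau)\le O(\tau^a)+(4m+2)(m+1)N_k(\lceil\tau/q\rceil).$$
The claim follows by induction on $\tau$ and the choice of $q$. ∎

**Lemma 4.6** *For integers $1\le w\le\tau$,*
$$B_k(\tau)=O\Big(w+\frac\tau w\big(1+N_{k-1}(w)\big)\Big).$$

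**Proof** Call an integer time *close* if $|D_j|\le w$ for all $j\in J$. Let $t_1$ and $t_2$ be the first and last close times. Cut the remainder of the interval into $O(\tau/w)$ blocks of at most $w$ periods. If no time is close, cut the whole interval in this way.

Every block has an end that is not close. At that end, some level $\bar A_j$ with $j\in J$ is farther than $w$ from both of its bounds. No path through that level can reach a bound of plant $j$ within the block. Hence $V^J=V^{J\setminus\{j\}}$ at the endpoints of $\bar A$ on the block. This value is at most the average cost of $A$ and $A'$ on the block, plus $N_{k-1}(w)$.

On $[t_1,t_2]$, take the endpoints of $A$ and of $A'$, and replace their levels in $J$ by those of $\bar A$. The new endpoints lie in the domain. By Lemma 3.1, the replacement costs $O(w)$.

Join each of the two resulting paths to the optimal paths on the blocks, translating the levels outside $J$. The endpoints obtained have the form $\bar z\pm\xi$, and (4) bounds the costs. ∎

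**Proof of Proposition 4.1** Lemmas 4.4 and 4.5 give $N_2(\tau)=O(\tau^{1/2})$. For $k\ge3$, apply Lemma 4.6 with $w=\lceil\tau^{1-1/k}\rceil$, and then Lemma 4.5. By induction, $N_k(\tau)=O(\tau^{1-1/k})$.

From now on, let $J$ contain all the plants. For $m=1$ we then have $\xi=0$, so the bound $B_1=O(1)$ and Lemma 3.2 apply directly. For every $m$, therefore,
$$V_I(\mathbb Ez)\le\mathbb EV_I(z)+O(|I|^{1-1/m}).\tag{7}$$

Cut the horizon just before each branching period. This gives at most $K+1$ intervals, on each of which the bundles are constant. Take optimal random schedules in (2). On each interval, the scenarios of a bundle have the same mean initial and final water levels. Give the bundle an optimal path between these means, with a self-contained thermal schedule.

The resulting policy is feasible and satisfies the bundle constraints. By (4) and (7), its cost exceeds $z_D$ by $O(\sum_I|I|^{1-1/m})$. Concavity bounds the sum by $(K+1)^{1/m}T^{1-1/m}$. ∎

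## 5 Large Gap Example

**Proposition 5.1** *Let $m\ge2$, $1>\eta_1>\dots>\eta_m>0$, $r_j=1$, and $\Lambda=3$. There are $2m+3$ thermal units, with $L_i=l_i=1$, and a constant $c>0$ with the following property. For all $K\ge1$ and $T\ge K/c$, there are reservoir sizes and a scenario tree with $K$ branching times, with $h_T=h_0$, such that*
$$z^*-z_D\ge c\,K^{1/m}T^{1-1/m}.$$

For two plants, the idea is as follows. The demands force a certain quantity, between $0$ and $R$, to be passed back and forth between the reservoirs $R$ times. Each round trip requires one start-up, however small the positive quantity is. One scenario requires the quantity to be at least $R/2$. In the other scenario, the dual mixes the quantities $0$ and $R$, and pays for only half of the start-ups. Each further plant allows the whole arrangement to be repeated $R$ times inside a slower one.

Throughout, $R$ is a large even integer, $\varepsilon=1/R$, and $W=R^{m-1}$. We write $e_j$ for the unit vectors of $\mathbb R^m$.

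### 5.1 Generating Units

Choose water values $1<\beta^0_1<\dots<\beta^0_m<2$ so close together that $\eta_j\beta^0_j$ decreases strictly in $j$. An *elementary action* is a level change of the form
$$v^*=\pm(e_1+\dots+e_{j-1}+ae_j),\qquad0\le a\le1.$$

**Lemma 5.2** *There is $\kappa>0$ such that, for all $\beta$ near $\beta^0$, all elementary $v^*$, and all $v\in[-1,1]^m$,*
$$3\big(H(v)-H(v^*)\big)^+-\beta\cdot(v-v^*)\ge\kappa\|v-v^*\|_1.$$

**Proof** Put $\lambda=\beta_j$ if the sign of $v^*$ is minus, and $\lambda=\eta_j\beta_j$ if it is plus. With $\zeta=H(v)-H(v^*)$, we have
$$3\zeta^+\ge\lambda\zeta+\min\{\lambda,3-\lambda\}|\zeta|.$$

The function $\lambda H_i(v_i)-\beta_iv_i$ has slope $\lambda-\beta_i$ on $[-1,0]$ and slope $(\lambda-\eta_i\beta_i)/\eta_i$ on $[0,1]$. We also have
$$\eta_m\beta_m<\dots<\eta_1\beta_1<\beta_1<\dots<\beta_m.$$
It follows that each such function is minimized at $v_i^*$, and that its slopes are bounded away from zero when $i\ne j$.

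The left side in the lemma thus dominates a constant multiple of $|\zeta|+\sum_{i\ne j}|v_i-v_i^*|$. Finally, $|v_j-v_j^*|\le|\zeta|+\sum_{i\ne j}|v_i-v^*_i|/\eta_i$. ∎

For $k=1,\dots,m$, define elementary actions $v_k^-$ and $v_k^+$, and their difference $\psi_k=v_k^+-v_k^-$, by the table below. Empty sums are zero.

| $k$ | $-v_k^-$ | $-v_k^+$ | $\psi_k$ |
|---|---|---|---|
| $1$ | $e_1+\dots+e_{m-1}$ | $e_1+\dots+e_{m-2}$ | $e_{m-1}$ |
| $2$ | $e_1+e_2$ | $0$ | $e_1+e_2$ |
| $\ge3$ | $e_1+\dots+e_{k-1}+(1-\varepsilon)e_k$ | $e_1+\dots+e_{k-3}+(1-\varepsilon)e_{k-2}$ | $\varepsilon e_{k-2}+e_{k-1}+(1-\varepsilon)e_k$ |

The number $\Gamma_k=H(v_k^+)-H(v_k^-)$ equals $1$ for $k=1$ and $2$ otherwise. Let $F_k$ be the value of $\beta^0\cdot\psi_k$ at $\varepsilon=0$. The $\psi_k$ form a basis at $\varepsilon=0$. For large $R$, there is therefore a vector $\beta$ near $\beta^0$ with $\beta\cdot\psi_k=F_k$ for all $k$. We use this $\beta$ in the analysis only.

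Put $Q_k=3^kQ$, where $Q$ is a large constant. Every thermal unit has a fixed output when on, and is initially off. The units are as follows.

- Unit $0$ has output $Q_0$ and running cost $Q_0$.
- For $k=1,\dots,m$, pair $k$ has a small unit, with output and running cost $Q_k$. It also has a large unit, with output $Q_k+\Gamma_k$ and running cost $Q_k+F_k$.
- Pair $m+1$ is built like pair $2$, with $Q_{m+1}$ in place of $Q_2$. Its large unit is called the *cycler*.

Only the cycler has a start-up cost. This cost is $S=\kappa\delta/2$, where $\gamma=1/(24m^2)$ and $\delta=\gamma/(4m)$. None of these data depends on $R$.

We use two kinds of periods.

- A *forced period* has demand $Q_0-H(v^*)$ for an elementary action $v^*$. Its proper commitment is unit $0$ alone, with prescribed action $v^*$.
- A *choice period* for pair $k$ has demand $Q_k-H(v_k^-)$. Its proper commitments are the small unit alone, with prescribed action $v_k^-$, and the large unit alone, with prescribed action $v_k^+$. Pair $m+1$ uses the actions of pair $2$.

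If the commitment in period $t$ is proper, its *error* is the $\ell_1$ distance from $\Delta h_t$ to the prescribed action. Otherwise the error is $2m$. For $Q$ large enough, all demands are nonnegative and

$$\text{running and purchase cost}-\beta\cdot\Delta h_t\ \ge\ c_t+\kappa\cdot\text{error}.\tag{8}$$

Here $c_t=Q_0-\beta\cdot v^*$ in a forced period, and $c_t=Q_k-\beta\cdot v_k^-$ in a choice period. Equality holds when the error and the purchases are zero.

For proper commitments, (8) follows from Lemma 5.2 and $\beta\cdot\psi_k=F_k$. For any other commitment, let $Z$ be the sum of the numbers $Q_i$ belonging to the running units. Take $k=0$ in a forced period. Uniqueness of ternary expansions gives $|Z-Q_k|\ge Q$. Up to a constant independent of $Q$, the left side of (8) is then at least $Z+3(Q_k-Z)^+\ge Q_k+Q$. This proves (8) for large $Q$.

Since $\sum_t\Delta h_t=0$, we may measure the cost of each scenario from the baseline $\sum_tc_t$. The *excess cost* above this baseline is at least $\kappa$ times the total error, plus $S$ times the number of start-ups of the cycler.

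### 5.2 Scenario Generation

Take $\bar h_j=10R^{\min\{j,m-1\}}$, with all reservoirs half full at both ends of the horizon. In each choice period, we designate one of the two actions as the default. The *reference path* $\hat h$ follows the forced and default actions. It serves for bookkeeping and need not be feasible.

For a path $h$, define the *debt* $y_j=(-1)^j(h^j-\hat h^j)$. Define the *position* $\pi_j$ to be $\hat h^j$ for odd $j$ and $\bar h_j-\hat h^j$ for even $j$. The level bounds become

$$\pi_j-\bar h_j\le y_j\le\pi_j.\tag{9}$$

The demand sequences are assembled from the following operations.

- **Move.** Two forced periods, with actions $\pm(e_1+\dots+e_{j-1}+ae_j)$ and $\mp(e_1+\dots+e_{j-1})$, change $\pi_j$ by any chosen amount in $[-1,1]$. Plants below $j$ are displaced by one unit for one period. Plants above $j$ are unaffected. Longer moves repeat this step.

- **Touch $j$.** Move $\pi_j$ to $0$ and back. By (9), $y_j\le0$ at some time.

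- **Pin $j$.** Move $\pi_j$ to $0$, then to $\bar h_j$, and back. Then $y_j\le0$ at some time and $y_j\ge0$ at another.

- **Offer.** Use one choice period, followed by moves that restore the positions. This takes $O(1)$ periods and displaces each position by at most two. The offer is *accepted* if the proper commitment for the nondefault action is used.

In terms of debts, $\psi_k$ becomes, up to sign,
$$\phi_1=e_{m-1},\qquad\phi_2=e_2-e_1,\qquad\phi_k=\varepsilon e_{k-2}-e_{k-1}+(1-\varepsilon)e_k\quad(k\ge3).$$
By choosing the default, we can offer either $\phi_k$ or $-\phi_k$. In each period, $y$ changes by the accepted vector, if there is one, plus a perturbation whose $\ell_1$ norm is at most the error.

Offers of $+\phi_2$ receive special treatment. They use pair $m+1$, so accepting one means running the cycler. They come in groups of $R$ consecutive choice periods, and the positions are restored only after the group. This displaces $\pi_1$ and $\pi_2$ by at most $R+1$. All other offers use pairs $1,\dots,m$.

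For $k=2,\dots,m$, a *$k$-test* starts and ends with $\pi_j=5R^{\min\{j,k-1\}}$ for all $j\le k$. It involves only these plants, and has five steps.

1. Pin plants $1,\dots,k-2$, and touch plant $k$.
2. Offer $\phi_k$ a total of $R^{k-1}$ times.
3. Pin plant $k-1$.
4. If $k\ge3$, move $\pi_{k-1}$ to $5R^{k-2}$, perform $R$ successive $(k-1)$-tests, and move it back.
5. Offer $-\phi_k$ a total of $R^{k-1}$ times.

By induction, a $k$-test takes $O(R^{k-1})$ periods and contains $R^{k-2}$ of the $2$-tests.

A *round* begins by pinning every plant and offering $\phi_1$ a total of $W$ times. The tree then splits into two equally likely branches.

- **Branch I** performs $R$ successive $m$-tests. It contains $W$ of the $2$-tests.
- **Branch II** has one forced period with action zero. It then moves $\pi_{m-1}$ to $\bar h_{m-1}+W/2$ and back. By (9), this requires $y_{m-1}\ge W/2$ at some time.

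Each branch ends with $W$ offers of $-\phi_1$. Forced periods with action zero are added to make the two lengths equal. Branch I begins with a nonzero action, so the demands of the branches differ in their first period.

A round takes $O(R^m)$ periods. The scenario tree consists of $K$ successive rounds with independent branches.

### 5.3 Dual Cost

We describe three ways to pass through a round with no error and no purchases. Each starts and ends with $y=0$.

1. *In Branch I, decline every offer.* Then $y=0$ throughout. The schedule is feasible and never starts the cycler.

2. *In Branch I, accept every offer.* Each $k$-test is entered with $(y_1,\dots,y_k)=R^{k-1}e_{k-1}$. After step 2, the debt of plant $k-1$ is zero. If $k\ge3$, the debt of plant $k-2$ is then $R^{k-2}$, which is the entry condition for the inner tests. Step 5 restores the debts.

   Every plant has zero debt while it is touched, pinned, or moved in step 4. At other times its debt lies between zero and one fifth of its resting position, and that position is at most $\bar h_j/2$. The displacements described above therefore preserve (9). The cycler starts once in each $2$-test, or $W$ times in all.

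3. *In Branch II, accept half of the offers of $\phi_1$ and half of those of $-\phi_1$.* In between, $y=(W/2)e_{m-1}$, so (9) holds. The cycler never starts.

In Branch I, use the first two schedules with equal probabilities. In Branch II, accept either the first half or the second half of the offers of $\phi_1$, with equal probabilities. Before the split, each offer is then accepted with probability $1/2$ in either branch. The means of $u$, $x$, and $h$ therefore agree.

Repeating this independently in each round gives a feasible solution of (2). Its excess cost is

$$KSW/4.\tag{10}$$

### 5.4 Cost of a Policy

Write $X_k=y_1+\dots+y_k$. Offers made inside a $k$-test do not change $X_k$.

**Lemma 5.3** *Suppose that a feasible schedule enters a $k$-test with $X_k=X$, and has total error $E_0$ during the test. Then it accepts at least $X-(k+2)E_0$ offers in step 2. If $k\ge3$, it enters every inner $(k-1)$-test with $X_{k-1}\ge\varepsilon X-3kE_0$.*

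**Proof** At the end of step 1, the pins give $|y_j|\le E_0$ for $j\le k-2$, and the touch gives $y_k\le E_0$. Since $X_k\ge X-E_0$, we have $y_{k-1}\ge X-kE_0$.

Suppose that $a$ offers are accepted in step 2. At the end of step 3,
$$X-kE_0-a-E_0\le y_{k-1}\qquad\text{and}\qquad|y_{k-1}|\le E_0.$$
Hence $a\ge X-(k+2)E_0$.

Let $k\ge3$. At that same time, $y_{k-2}\ge\varepsilon a-2E_0$, and $y_j\ge-2E_0$ for $j<k-2$. Thus $X_{k-1}\ge\varepsilon a-(2k-3)E_0$. During step 4, $X_{k-1}$ changes by at most $E_0$. Substituting the bound on $a$ proves the second claim. ∎

**Proof of Proposition 5.1** Fix a policy that satisfies the bundle constraints, and fix the history before a round. Let $E$ be the sum of its errors over the common part of the round and both branches. We distinguish two cases.

1. *$E\ge\delta W$.* The expected excess cost of the round is at least $\kappa E/2\ge SW$.

2. *$E<\delta W$.* At the split, the initial pins give $y_j\ge-2E$ for $j\ne m-1$. Feasibility in Branch II gives $y_{m-1}\ge W/2-E$. Every $m$-test in Branch I therefore begins with
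$$X_m\ge W/2-2mE\ge W/4.$$

   Call a $k$-test *bad* if its error exceeds $\gamma R^{k-2}$. For each $k$, the bad $k$-tests contain at most $E/\gamma$ of the $2$-tests. Since $mE/\gamma<W/4$, at least $3W/4$ of the $2$-tests are not bad and lie in no bad test.

   Consider such a $2$-test and the tests that contain it. By Lemma 5.3, the entry value of $X_k/R^{k-1}$ decreases by at most $3m\gamma$ from each test to the next inner one. The $2$-test is thus entered with
$$X_2/R\ge1/4-3m^2\gamma=1/8.$$
   By Lemma 5.3 again, at least $R/8-4\gamma>0$ offers of $\phi_2$ are accepted, so the cycler runs during the test. It is off in the first period of the test, since that period is forced and its error is less than $2m$. The cycler therefore starts during the test.

   Branch I has probability $1/2$, so the expected excess cost of the round is at least $3SW/8$.

In both cases, each round contributes at least $3SW/8$. Comparison with (10) gives
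$$z^*-z_D\ge KSR^{m-1}/8.$$

Let $c_0R^m$ bound the length of a round. For large $T/K$, take the largest even $R$ with $c_0R^m\le T/K$, and fill the rest of the horizon with forced periods of action zero. Then $R\ge\frac12(T/c_0K)^{1/m}$, and the proposition follows. ∎

The dual solution in Section 5.3 also has consistent mean outputs. Adding multipliers for $x$ therefore leaves the lower bound unchanged.

## 6 Conclusions

For model (1), a bound proportional to the number of branching times and independent of the reservoir size holds with one pump-storage plant. It fails with two: seven fixed thermal units and two scenarios already give a gap of order $\sqrt T$. With $m\ge2$ plants and $T/K$ large, the worst gap has order exactly $K^{1/m}T^{1-1/m}$. The same proofs show that $T^{1-1/m}$ is the worst-case order of the distance between the water value function and its convex envelope.

The upper bound uses purchases at a fixed price, which [10] does not need for its thermal bound. The lower bound uses large reservoirs, and this cannot be avoided: using the Lipschitz bound of Lemma 3.1 in place of (7) bounds the gap by $O((K+1)(1+\sum_j\bar h_j))$. The example attains this order as well. We have not optimized the dependence of the constants on $m$, and the results say nothing about the gap under typical demands.

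## References

[1] D. P. Bertsekas, G. S. Lauer, N. R. Sandell, and T. A. Posbergh. Optimal short-term scheduling of large-scale power systems. *IEEE Transactions on Automatic Control* 28 (1983), 1–11.

[2] D. Cifuentes, S. S. Dey, and J. Xu. Lagrangian dual for integer optimization with zero duality gap that admits decomposition. arXiv:2411.12085.

[3] D. Dentcheva and W. Römisch. Duality gaps in nonconvex stochastic optimization. *Mathematical Programming* 101 (2004), 515–535.

[4] S. S. Dey, M. Molinaro, and J. Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383.

[5] C. T. Ng and K. Nikodem. On approximately convex functions. *Proceedings of the American Mathematical Society* 118 (1993), 103–108.

[6] S. Sager, H. G. Bock, and M. Diehl. The integer approximation error in mixed-integer optimal control. *Mathematical Programming* 133 (2012), 1–23.

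[7] S. Sen, J. L. Higle, and J. R. Birge. Duality gaps in stochastic integer programming. *Journal of Global Optimization* 18 (2000), 189–194.

[8] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37 (1969), 25–38.

[9] W. Stromquist and D. R. Woodall. Sets on which several measures agree. *Journal of Mathematical Analysis and Applications* 108 (1985), 241–248.

[10] S. Takriti, J. R. Birge, and E. Long. A stochastic model for the unit commitment problem. *IEEE Transactions on Power Systems* 11 (1996), 1497–1508. The proposition number refers to the longer report version.
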